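# Optimal Dose Coverage in Quasi-optimal Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Quasi-optimal learning (Li, Zhou and Zhu, 2023) recommends a region of doses and gives zero density to all others. The region is computed from a regularized Q-function, so the screening step could discard the truly optimal dose. We determine when this can happen for linear dose–response systems with a quadratic dose cost and an arbitrary convex response cost. For multi-compartment models with positive weights, the region always contains the optimal dose, whatever the cost, the disturbances, the horizon and the regularization level. For a general stable system, a fixed enlargement of the screening threshold restores this guarantee if and only if the discounted system is minimum phase. Examples show that, outside these settings, every recommended dose can be arbitrarily far from the optimal one.

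## 1 Introduction

A treatment policy with continuous actions is often most useful when it returns a range of doses, within which a clinician can apply judgment (Fard and Pineau, 2011; Tang et al., 2020). Li et al. (2023) obtain such a range by adding a Tsallis entropy term with coefficient $\mu$ to the Bellman operator. The induced policy has bounded support, called the *quasi-optimal region*, and doses outside it are screened out as non-optimal.

This interpretation raises a question that, to our knowledge, has not been studied: *does the quasi-optimal region contain the optimal action?* It contains the maximizer of the regularized function $Q^*_\mu$. However, $Q^*_\mu$ also rewards a dose for leading to states where the later regions are wide, and this preference accumulates over the horizon.

Bounds on the value function do not settle the question. In a smooth, strongly concave problem, the region has width of order $\mu^{1/3}$. The contraction argument places the optimal action only within order $\mu^{1/3}(1-\gamma)^{-1/2}$ of the regularized maximizer. The two quantities have the same order in $\mu$, and the second grows with the horizon. It also deteriorates for the steep costs that describe toxicity.

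In this work, we answer the question for linear dose–response systems. Our contributions are as follows:

- For a class that includes all multi-compartment models with positive weights, we prove that the region contains the optimal dose. It also lies between two explicit superlevel sets of the true function $Q^*$. No smoothness of the cost or smallness of $\mu$ is needed, and the bounds are uniform in the horizon.
- Among all exponentially stable systems, we characterize those for which a fixed enlargement of the threshold guarantees coverage. The transfer function must have no zero in $\{|z|\le\sqrt\gamma\}$.
- We show that coverage can fail with a late-peaking response, with two non-interacting drugs screened jointly, or with a hard lower bound on the dose.

## 2 Related Works

Sparse entropy regularization was developed for finite action sets by Lee et al. (2018) and Chow et al. (2018). Its continuous one-step version appears in Martins et al. (2020). The guarantees of Lee et al. (2018), Geist et al. (2019) and Li et al. (2023, Proposition S.2) compare value functions and carry a factor $(1-\gamma)^{-1}$. With a positive action gap, such bounds locate the optimal action for small $\mu$. Continuous actions have no such gap.

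The closest results concern linear-quadratic control. There the regularized policy is centered at the optimal action, for both Shannon entropy (Wang et al., 2020) and Tsallis entropy (Hashizume et al., 2024, Theorem 2). The reason is that regularization changes the value function by a constant. For non-quadratic costs it changes the ranking of the actions, and our results control that change.

Several of our tools are classical. Multi-compartment responses with positive weights are the relaxation systems of Willems (1976), and the sign pattern of their inverses goes back to Kaluza (1928). The sign computation (A.4) is a discrete relative of Vigon's (2002) result on Wiener–Hopf factors with decreasing densities. We also use displacement convexity (McCann, 1997), the truncation proof of the maximum principle (Kinderlehrer and Stampacchia, 1980), and exponentially weighted passivity estimates (Desoer and Vidyasagar, 1975). That unstable zeros make exact tracking expensive is known from Kwakernaak and Sivan (1972). Theorem 5.2 shows that the same zeros govern the reliability of screening.

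## 3 Preliminaries

**Notations** We write $x^+=\max(x,0)$, $x^-=(-x)^+$, and $\mathrm{Lip}(f)$ for the Lipschitz constant of $f$. Convolution is $(h*a)_t=\sum_{k=0}^t h_ka_{t-k}$. Let $\mathcal U$ be the class of functions $U:\mathbb R\to\mathbb R$ for which $U(a)-a^2/2$ is convex. Throughout,
$$r=(3\mu)^{1/3}.$$

**Background** A dose $A_t\in\mathbb R$, measured relative to a reference dose, is given at each time $t$. The response and the reward are
$$Y_t=\sum_{k\ge0}h_kA_{t-k},\qquad R_t=-\tfrac12A_t^2-\ell(X_t,Y_t).$$
The context $X_t$ is an observed Markov chain on a standard Borel space and is not affected by the doses. It can represent meals, a baseline level or a clock. The state $s$ consists of the context and the finitely many past doses. We call the context chain together with $\ell$ an *environment*.

The sequence $h$ is bounded, and we normalize $h_0=1$. A pure delay or a different scale can be absorbed into $\ell$. The transfer function and its formal inverse are
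$$H(z)=\sum_{k\ge0}h_kz^k,\qquad 1/H(z)=\sum_{k\ge0}g_kz^k.$$
The following assumption is in force throughout.

**Assumption 3.1.** The cost $\ell$ is Borel and convex in $y$. Moreover, $0\le\ell(x,y)\le C(x)(1+y^2)$, where $\sup_t\mathbb E[C(X_t)\mid X_0=x]<\infty$ for every $x$.

It is convenient to work with costs. For $U\in\mathcal U$, put $\mathcal M_0U=\min U$ and
$$\mathcal M_\mu U=\min_\pi\Big\{\int U\pi\,da+\mu\int\pi^2da\Big\},$$
where $\pi$ ranges over probability densities. The unique minimizer is
$$\pi_U=\frac{(\tau-U)^+}{2\mu},\qquad\text{where }\int(\tau-U)^+da=2\mu. \tag{1}$$
The quasi-optimal Bellman update of Li et al. (2023) is $\mu-\mathcal M_\mu[-Q(s,\cdot)]$. As in their closed-form expressions, we impose no cap on the density.

For $\mu\ge0$ and $\gamma\in(0,1]$, start from $J^{-1}_\mu=0$ and define
$$U^T_\mu(s,a)=\mathbb E\big[-R+\gamma J_\mu^{T-1}(S')\mid s,a\big],\qquad J^T_\mu(s)=\mathcal M_\mu U_\mu^T(s,\cdot).$$
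When $\gamma<1$ we also allow $T=\infty$, meaning the increasing limit, which solves the Bellman equation. We drop the superscript $T$. Then $Q^*=-U_0$, and $Q^*_\mu=-U_\mu$ up to an additive constant. Both $U_0(s,\cdot)$ and $U_\mu(s,\cdot)$ belong to $\mathcal U$; see Appendix A.1.

The optimal dose $a^*(s)$ is the unique maximizer of $Q^*(s,\cdot)$. Screening a function $Q$ at level $\nu$ gives the set
$$\mathcal W_\nu[Q]=\Big\{a:\int\big(Q(s,b)-Q(s,a)\big)^+db<2\nu\Big\}.$$
By (1), the quasi-optimal region $\mathcal W_s=\{a:\pi^*_\mu(a|s)>0\}$ equals $\mathcal W_\mu[Q^*_\mu]$.

## 4 Methodology

We compare the slopes of $Q^*_\mu$ and $Q^*$ rather than their values. Define the *slope distortion*
$$\delta_\mu(s)=\mathrm{Lip}\big(Q^*_\mu(s,\cdot)-Q^*(s,\cdot)\big).$$
We first show that it controls the region. We then express it in a form from which the cost $\ell$ has been eliminated.

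### 4.1 Screening Depth

For $U(a)=a^2/2$, the density (1) is a parabola on $(-r,r)$. Adding a convex function can skew the density, but cannot push its support further from its mean.

**Lemma 4.1.** For $U\in\mathcal U$, every point in the support of $\pi_U$ is within $r$ of the mean of $\pi_U$.

Define the *screening depth* of an action by
$$D_U(a)=\Big(\frac32\int\big(U(a)-U(b)\big)^+db\Big)^{1/3}.$$
It vanishes at the minimizer of $U$. An action survives screening at level $\nu$ exactly when $D_U(a)<(3\nu)^{1/3}$.

**Lemma 4.2.** For $U,\widetilde U\in\mathcal U$ and every $a$, we have $|D_U(a)-D_{\widetilde U}(a)|\le\mathrm{Lip}(U-\widetilde U)$.

Hence $a^*(s)\in\mathcal W_s$ whenever $\delta_\mu(s)<r$. The constant in a bound on $\delta_\mu$ therefore matters as much as its order.

### 4.2 A Stationarity Inequality

Fix $(s,a)$, and run two copies of the system with the same contexts. Both start at $s$ and receive the dose $a$ at time $0$. Afterwards $(A_t,Y_t)$ follows the quasi-optimal policy, and $(A^*_t,Y^*_t)$ follows the optimal policy.

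Let $\mathcal G_t$ be generated by $X_0,\dots,X_t$ and $A_0,\dots,A_{t-1}$, and put
$$m_t=\mathbb E[A_t|\mathcal G_t]-A_t^*,\qquad\zeta_t=A_t-\mathbb E[A_t|\mathcal G_t],\qquad\Delta_t=Y_t-Y_t^*.$$
Then $m_0=\zeta_0=0$ and $\Delta=h*(m+\zeta)$. Lemma 4.1 gives $|\zeta_t|\le r$.

**Theorem 4.3 (Stationarity inequality).** Suppose that $T<\infty$ and that $\ell$ is continuously differentiable in $y$, with uniformly bounded derivative. Then the $m_t$ are bounded, and
$$\partial_a(U_\mu-U_0)(s,a)=\sum_{k=1}^T\gamma^kg_k\,\mathbb Em_k. \tag{2}$$
Moreover, let $1\le t\le T$, and let $w$ be bounded and $\mathcal G_t$-measurable, with $w\Delta_t>0$ almost surely on $\{w\ne0\}$. Then
$$\mathbb E\Big[w\sum_{k=0}^{T-t}\gamma^kg_km_{t+k}\Big]\le0. \tag{3}$$

Neither relation involves $\ell$, and the regularization enters only through the bounded martingale differences $\zeta_t$. Bounds derived from them extend by approximation to every environment and to $T=\infty$.

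## 5 Theory

In this section, Theorem 5.1 gives exact coverage, and Theorem 5.2 characterizes coverage with an enlarged threshold. Writing $\alpha_k=-g_k$, the dynamics take the autoregressive form $Y_t=A_t+\sum_{k\ge1}\alpha_kY_{t-k}$.

**Assumption 5.1.** The coefficients satisfy $\alpha_1\ge\alpha_2\ge\dots\ge0$ and $\sum_k\alpha_k\le1$.

**Proposition 5.1.** Assumption 5.1 holds for every multi-compartment response $h_k=\sum_{i=1}^nw_i\lambda_i^k$ with $w_i>0$, $\sum_iw_i=1$ and $\lambda_i\in[0,1]$.

Such sums of exponentials are the standard description of an intravenous bolus. Under Assumption 5.1, define
$$\vartheta=\sum_{k\ge1}\gamma^k\alpha_k=1-\frac1{H(\gamma)}\le\gamma,$$
with the convention $1/\infty=0$. This is the fraction of a dose's total discounted effect that occurs after the current period.

**Theorem 5.1 (Coverage).** Under Assumption 5.1, for every environment, $\mu>0$, horizon and state,
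$$\delta_\mu(s)\le\vartheta r. \tag{4}$$
Consequently, the following hold.

(a) The optimal dose lies in the closure of $\mathcal W_s$, and
$$\pi^*_\mu(a^*(s)|s)\ge(1-\vartheta^{3/2})\max_a\pi^*_\mu(a|s).$$
In particular, $a^*(s)\in\mathcal W_s$ for every $\gamma<1$.

(b) $\mathcal W_{(1-\vartheta)^3\mu}[Q^*]\subseteq\mathcal W_s\subseteq\mathcal W_{(1+\vartheta)^3\mu}[Q^*]$.

(c) The mean of $\pi^*_\mu(\cdot|s)$ is within $r$ of $a^*(s)$, and every $a\in\mathcal W_s$ is within $2r$ of $a^*(s)$.

(d) If $\partial_y\ell$ is $L$-Lipschitz in $y$, then every $a\in\mathcal W_s$ satisfies
$$Q^*(s,a^*(s))-Q^*(s,a)\le2(L+2)^{1/3}r^2.$$

Theorem 5.1 justifies both sides of the screening rule. The region keeps the optimal dose, and it keeps only doses that would survive screening of the true $Q^*$ at level $8\mu$. Part (d) removes the factor $(1-\gamma)^{-1}$ that a contraction argument would give. There is also room for estimation error. By Lemma 4.2, $a^*(s)\in\mathcal W_\mu[\widehat Q]$ whenever $-\widehat Q(s,\cdot)\in\mathcal U$ and the slope error of $\widehat Q$ relative to $Q^*_\mu$ is below $(1-\vartheta)r$.

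For other responses, one can screen the same function $Q^*_\mu$ at a higher level. The next theorem says exactly when this works.

**Theorem 5.2 (Minimum-phase dichotomy).** Suppose that $h_k$ decays exponentially, and fix $\gamma\in(0,1]$. The following are equivalent.

(i) $H$ has no zero in $\{|z|\le\sqrt\gamma\}$.

(ii) There is $\kappa<\infty$ such that $\delta_\mu(s)\le\kappa r$ for every environment, $\mu>0$, horizon and state.

(iii) There are $\mu>0$ and $\nu<\infty$ such that $a^*(s)\in\mathcal W_\nu[Q^*_\mu]$ for every environment, horizon and state.

Under (ii), any $\mu>0$ and $\nu>\kappa^3\mu$ work in (iii). If $H$ has no zero in the closed unit disc, then $\kappa$ can be chosen independently of $\gamma$.

When (i) fails, the counterexamples use a deterministic clock and differentiable piecewise quadratic costs. They apply to $T=\infty$ as well when $\gamma<1$. In them the optimal dose receives an arbitrarily poor regularized score, although it may lie close to the region. Proposition 6.1 shows that it can also lie far away.

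## 6 Examples

We illustrate the results with models that can be analyzed exactly. In each, the context is a clock, $\ell_t$ is the cost at time $t$, unspecified costs are zero, and there are no past doses.

### 6.1 Compartment Models

**One compartment.** Let $h_k=\lambda^k$ with $0<\lambda\le1$, so that $\vartheta=\gamma\lambda$. Take $T=1$ and $\ell_1(y)=K(y^+)^2$. After the dose $a=0$, the next policy tends, as $K\to\infty$, to a half parabola on $[-2^{1/3}r,0]$, whose mean is $-\frac382^{1/3}r$. Since $\partial_a(U_\mu-U_0)(s,0)=-\gamma\lambda\,\mathbb EA_1$, we have $\delta_\mu(s)>0.47\,\vartheta r$ for large $K$. Thus (4) is sharp up to a factor smaller than $2.2$.

**Absorption chains.** A dose that passes through $n$ identical compartments has the sampled response $h_k=(k+1)^{n-1}\lambda^k$, with $0<\lambda<1$. For $n=2,3,4$ and $x=\lambda z$, the transfer functions are
$$\frac1{(1-x)^2},\qquad\frac{1+x}{(1-x)^3},\qquad\frac{1+4x+x^2}{(1-x)^4}.$$
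For $n=2,3$, one enlargement works for all $\gamma$. For $n=4$, an enlargement works if and only if $\lambda\sqrt\gamma<2-\sqrt3$. Zeros of this kind are created by sampling (Åström et al., 1984).

**A short tail.** For $h=(1,1,0,\dots)$ and $\gamma=1$, Theorem 5.2 gives a finite-horizon environment in which the optimal dose has depth greater than $r$. By continuity (Lemma A.1), this persists for $h=(1,\lambda,0,\dots)$ with $\lambda,\gamma<1$ close to $1$. A nonnegative, nonincreasing, minimum-phase response is therefore not enough for exact coverage.

### 6.2 Failures of Coverage

**Proposition 6.1.** Fix $\mu>0$, $\gamma\in(0,1]$ and $N>0$.

(a) *Late peak.* There are a nonnegative response $h=(1,h_1,h_2,0,\dots)$ and an environment with $T=3$ such that $|a-a^*(s)|>N$ for every $a\in\mathcal W_s$.

(b) *Two drugs.* Let two drugs each have the response $h\equiv1$, with additive costs, and apply the quasi-optimal operator to their joint density on $\mathbb R^2$. There is an environment with $T=1$ in which every admitted pair is further than $N$ from the optimal pair.

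(c) *Dose floor.* Let $h\equiv1$, and restrict all doses to $[0,\infty)$. For every $\nu<\infty$ there is an environment with $T=1$ in which screening $Q^*_\mu$ at level $\nu$ discards the optimal dose.

In (b), Theorem 5.1 applies to each drug if the two are regularized separately. The failure is caused entirely by the joint regularizer, which compensates for a narrow range of one drug by widening the range of the other.

## 7 Conclusions

Quasi-optimal screening retains the optimal dose in multi-compartment models with positive weights, for arbitrary convex response costs. For general stable responses, it can be made reliable by a fixed enlargement exactly in the minimum-phase case. These results concern the population operator, a linear response, and a scalar unconstrained dose with quadratic cost. We have not determined which minimum-phase responses beyond Assumption 5.1 need no enlargement. The two-stage absorption chain is a natural next case.

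## Appendix A: Technical Proofs

### A.1 Proofs on the Quasi-optimal Operator

We use the following fact several times. Suppose that $U-ca^2/2$ is convex, with $c>0$, and that $\{U<\tau\}=(b_0,b_1)$. Then $\tau-U(b)\ge\frac c2(b-b_0)(b_1-b)$ on this interval, so
$$\int(\tau-U)^+\ge\frac{c\,(b_1-b_0)^3}{12}. \tag{A.1}$$

**Proof of Lemma 4.1:** Translate so that the left endpoint of the support is $0$. Put $f=\tau-U$ and $f_0(a)=ra-a^2/2$. The function $f-f_0$ is concave and vanishes at $0$. Hence $f^+-f_0^+$ changes sign at most once on $(0,\infty)$, and only from positive to negative.

Both $f^+$ and $f_0^+$ have integral $2\mu=\frac23r^3$. It follows that $\int a(f^+-f_0^+)\,da\le0$. Thus the mean of $\pi_U$ is at most that of $f_0^+/(2\mu)$, which is $r$. Reflection gives the bound for the right endpoint. ∎

**Proof of Lemma 4.2:** Let $\phi=\widetilde U-U$ be $L$-Lipschitz. For $u\in[0,1]$, put $U_u=U+u\phi\in\mathcal U$ and $I(u)=\int(U_u(a)-U_u(b))^+db$.

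The set $E_u=\{b:U_u(b)<U_u(a)\}$ is empty or is an interval with endpoint $a$. By (A.1), its length is at most $(12I(u))^{1/3}$. Differentiating under the integral gives
$$|I'(u)|=\Big|\int_{E_u}(\phi(a)-\phi(b))\,db\Big|\le\frac L2\,(12I(u))^{2/3}.$$
For $\varepsilon>0$, the derivative of $(\frac32(I+\varepsilon))^{1/3}$ is therefore at most $\frac L6(\frac32\cdot144)^{1/3}=L$ in absolute value. Integrate over $[0,1]$ and let $\varepsilon\to0$. ∎

**Lemma A.1.** Let $\mu\ge0$. For $\mu=0$, interpret $\pi_U$ as the point mass at the minimizer of $U$.

(a) If $U_n\in\mathcal U$ converge pointwise to a finite function $U$, then $\mathcal M_\mu U_n\to\mathcal M_\mu U$. The minimizers converge, and $D_{U_n}\to D_U$ locally uniformly.

(b) Let $U(z,a)$ be convex on $\mathbb R^d\times\mathbb R$, with $U(z,\cdot)\in\mathcal U$. Then $J(z)=\mathcal M_\mu U(z,\cdot)$ is convex.

(c) If $U$ in (b) is continuously differentiable, then so is $J$. With $\pi=\pi_{U(z,\cdot)}$, we have $\nabla J(z)=\int\nabla_zU\,d\pi$ and $\int\partial_aU\,d\pi=0$.

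**Proof:** (a) Convex functions that converge pointwise do so locally uniformly. Strong convexity gives convergence of the minimizers. Together with (A.1), it confines all the relevant sublevel sets to a common compact set. The claims follow.

(b) The case $\mu=0$ is standard. For $\mu>0$, each optimal density has a quantile function $F$ that is continuously differentiable on $(0,1)$, with $F'>0$. In terms of $F$, the objective is
$$\int_0^1\Big(U(z,F(p))+\frac\mu{F'(p)}\Big)dp.$$
This is jointly convex in $(z,F)$. A convex combination of two such functions $F$ is again the quantile function of a density, so $J$ is convex.

(c) Keep $\pi$ fixed and vary $z$ in the objective. This gives a differentiable function that touches the convex function $J$ from above. Hence $J$ is differentiable with the same gradient, and a differentiable convex function is continuously differentiable. Finally, for $\mu>0$, we have $\pi\,\partial_aU=-\partial_a(\mu\pi^2)$, which integrates to zero. For $\mu=0$, the last identity is the first-order condition. ∎

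By (b) and induction, $U_\mu^T(s,a)-a^2/2$ is jointly convex in the past and current doses. For $\gamma<1$, the increasing sequence $U^T_\mu$ is bounded by the regularized cost of drawing all later doses uniformly from $[0,1]$. That cost is finite by Assumption 3.1, since $|Y_t|$ then grows at most linearly. By (a) and monotone convergence, the limit solves the Bellman equation.

**Reduction to smooth costs.** Put
$$\ell^{(n)}(x,y)=\inf_z\Big\{\ell(x,z)+\sqrt{1+n^2(y-z)^2}-1\Big\}.$$
These costs are nonnegative, convex, continuously differentiable and $n$-Lipschitz in $y$, and they increase to $\ell$. By Lemma A.1(a) and monotone convergence, the corresponding finite-horizon functions $U_\mu$ and $U_0$ converge pointwise. Lipschitz bounds are preserved by this limit and by $T\to\infty$. It therefore suffices to bound $\delta_\mu$ under the hypotheses of Theorem 4.3.

### A.2 Proof of Theorem 4.3

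Write $\ell'=\partial_y\ell$. Backward induction with Lemma A.1(c) gives
$$\partial_aU^{T-t}_\mu(S_t,A_t)=A_t+\sum_{k=0}^{T-t}\gamma^kh_k\,\mathbb E\big[\ell'(X_{t+k},Y_{t+k})\mid\mathcal G_t,A_t\big].$$
The same identity holds for $U_0$ along the optimal copy, because the future contexts depend on $\mathcal G_t$ only through $X_t$. For $t\ge1$, both left sides have conditional mean zero given $\mathcal G_t$, again by Lemma A.1(c).

Let $\eta_t=\ell'(X_t,Y_t)-\ell'(X_t,Y_t^*)$, so that $\eta_0=0$. Subtracting the two identities yields
$$m_t=-\sum_{k=0}^{T-t}\gamma^kh_k\,\mathbb E[\eta_{t+k}|\mathcal G_t]\qquad(t\ge1), \tag{A.2}$$
$$\partial_a(U_\mu-U_0)(s,a)=\sum_{k=1}^T\gamma^kh_k\,\mathbb E\eta_k. \tag{A.3}$$
In particular, $m_t$ is bounded.

Substitute (A.2) into the right side of (2). Since $\sum_{k=1}^ng_kh_{n-k}=-h_n$ for $n\ge1$, we obtain the right side of (A.3). This proves (2).

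Similarly, (A.2) and $g*h=(1,0,0,\dots)$ give
$$\sum_{k=0}^{T-t}\gamma^kg_k\,\mathbb E[m_{t+k}|\mathcal G_t]=-\mathbb E[\eta_t|\mathcal G_t]\qquad(t\ge1).$$
Since $\ell'$ is nondecreasing in $y$, the hypothesis on $w$ implies $w\eta_t\ge0$. Multiplying by $w$ and taking expectations proves (3). ∎

### A.3 Proofs on Exact Coverage

**Proof of Proposition 5.1:** We may assume that the $\lambda_i$ are distinct. The function $F(x)=\sum_iw_i/(x-\lambda_i)$ has negative derivative between consecutive poles. Its $n-1$ zeros $\nu_j$ are therefore simple and lie in $(0,1)$. Expanding $1/F$ in partial fractions gives
$$\frac1{F(x)}=x-h_1-\sum_j\frac{c_j}{x-\nu_j},\qquad c_j=-\frac1{F'(\nu_j)}>0.$$
Since $F(1/z)=zH(z)$, we obtain $\alpha_1=h_1$ and $\alpha_k=\sum_jc_j\nu_j^{k-2}$ for $k\ge2$. Also $\alpha_2=h_2-h_1^2\le h_1$. Thus $\alpha$ is nonnegative and nonincreasing. Finally, $1-\sum_k\alpha_kz^k=1/H(z)>0$ on $[0,1)$, so $\sum_k\alpha_k\le1$. ∎

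**Proof of Theorem 5.1:** We prove (4) in the setting of Theorem 4.3, and then derive the consequences.

*Step 1: A sign pattern.* The recursion $h_n=\sum_{k=1}^n\alpha_kh_{n-k}$ shows that $h\ge0$. Define a positive definite matrix $M$, indexed by $0,\dots,T$, by
$$\langle u,Mv\rangle=\sum_{t=0}^T\gamma^t(g*u)_t(g*v)_t.$$
For $i<j$, Assumption 5.1 gives
$$M_{ij}=\gamma^j\Big(-\alpha_{j-i}+\sum_{k=1}^{T-j}\gamma^k\alpha_k\alpha_{k+j-i}\Big)\le\gamma^j\alpha_{j-i}(\vartheta-1)\le0. \tag{A.4}$$

*Step 2: Comparison with a constant extra dose.* Let $\mathbf e=(0,1,\dots,1)$ and $v=h*(m-r\mathbf e)$. Then $v_0=0$, and $v_t$ is bounded and $\mathcal G_t$-measurable. Since $h\ge0$ and $|\zeta_t|\le r$,
$$\Delta-v=h*(\zeta+r\mathbf e)\ge0.$$
Hence $w=v_t^+$ is admissible in (3). For $t\ge1$, the identity $g*v=m-r\mathbf e$ gives
$$\gamma^t\sum_{k=0}^{T-t}\gamma^kg_km_{t+k}=(Mv)_t+\gamma^tr\Big(1-\sum_{k=1}^{T-t}\gamma^k\alpha_k\Big)\ge(Mv)_t.$$
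Multiply by $v_t^+$, take expectations and sum over $t$. By (3), $\mathbb E\langle v^+,Mv\rangle\le0$.

The vectors $v^+$ and $v^-$ have disjoint supports, so (A.4) gives $\langle v^+,Mv^-\rangle\le0$. Therefore $\mathbb E\langle v^+,Mv^+\rangle\le0$, and $v\le0$ almost surely.

*Step 3: The first row.* By (A.4), $v_0=0$ and $v\le0$,
$$0\le(Mv)_0=\sum_{k=1}^T\gamma^kg_km_k+r\sum_{k=1}^T\gamma^k\alpha_k.$$
Taking expectations and using (2), we get $\partial_a(U_\mu-U_0)\ge-\vartheta r$. Property (3) is preserved when $(m,\zeta,\Delta)$ is replaced by its negative. Repeating Steps 2 and 3 for the negative gives the opposite bound. This proves (4).

*Step 4: Consequences.* By Lemma 4.2, $|D_{U_\mu}-D_{U_0}|\le\vartheta r$ at the state $s$. This gives (b). It also gives $D_{U_\mu}(a^*)\le\vartheta r\le r$, so $U_\mu(a^*)\le\tau$ and $a^*$ lies in the closure of $\mathcal W_s$. Part (c) now follows from Lemma 4.1.

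For the density bound in (a), translate so that $U_\mu$ has minimum value $0$ at the origin. Write $U_\mu(a^*)=u\tau$ with $u\in[0,1]$. Convexity gives $U_\mu(ub)\le uU_\mu(b)$, and so
$$2\mu\vartheta^3\ge\int(u\tau-U_\mu)^+\ge u^2\int(\tau-U_\mu)^+=2\mu u^2.$$
The ratio of the density at $a^*$ to its maximum is $1-u\ge1-\vartheta^{3/2}$.

For (d), change the first dose by $\pm u$, and change the later optimal doses by $\pm g_ku$. All later responses are then unchanged. Comparing costs gives
$$U_0(a+u)+U_0(a-u)-2U_0(a)\le\Big(L+\sum_{k\ge0}\gamma^kg_k^2\Big)u^2\le\Lambda u^2,\qquad\Lambda=L+2.$$
This holds for finite $T$, and hence for $T=\infty$. It follows that $U_0(b)\le U_0(a^*)+\frac\Lambda2(b-a^*)^2$. With $G=U_0(a)-U_0(a^*)$, we get
$$D_{U_0}(a)^3\ge\frac32\int\Big(G-\frac\Lambda2u^2\Big)^+du=(2G)^{3/2}\Lambda^{-1/2}.$$
Since $D_{U_0}(a)<2r$ on $\mathcal W_s$, we conclude that $G\le2\Lambda^{1/3}r^2$. ∎

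### A.4 Proof of Theorem 5.2

**(i) implies (ii).** Choose $\rho_1<1$ and $\rho_2$ with $\rho_1\rho_2=\gamma$, such that $H$ is analytic and zero-free near $\{|z|\le\rho_2\}$, and
$$\mathrm{Re}\,\frac{H(\rho_1z)}{H(\rho_2z)}\ge\frac12\qquad(|z|=1). \tag{A.5}$$
If $\gamma<1$, we can take $\rho_1=\rho_2=\sqrt\gamma$.

Suppose now that $H$ has no zero in the closed unit disc, which covers the case $\gamma=1$. By uniform continuity, there is $\rho_0<1$ such that the conditions on $H$ hold for $\rho_1=\rho_0$ and all $\rho_2\in[\rho_0,1/\rho_0]$. In this case take $\rho_1=\min(\sqrt\gamma,\rho_0)$ and $\rho_2=\gamma/\rho_1$.

Work in the setting of Theorem 4.3. The variable $z_t=\Delta_t-\zeta_t$ is $\mathcal G_t$-measurable. Put
$$w_t=\mathrm{sign}(z_t)(|z_t|-r)^+.$$
Since $|\zeta_t|\le r$, this is admissible in (3), and $|\Delta_t-w_t|\le2r$. Also $\mathbb E[w_t\zeta_{t+k}]=0$ for $k\ge0$, so we may replace $m$ by $m+\zeta$ in (3).

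Define $d_t=\rho_1^t(m_t+\zeta_t)$ and $f_t=\rho_1^t(\Delta_t-w_t)$. Let $\mathsf H$ and $\mathsf G$ be the lower triangular Toeplitz matrices of size $T+1$ with symbols $H(\rho_1z)$ and $1/H(\rho_2z)$. Then $\rho_1^tw_t=(\mathsf Hd-f)_t$. Multiplying (3) by $\rho_1^{2t}$ and summing over $t$ gives
$$\mathbb E\langle\mathsf G(\mathsf Hd-f),d\rangle\le0.$$

By Parseval's identity and (A.5), $\langle\mathsf G\mathsf Hd,d\rangle\ge\frac12|d|^2$. Parseval's identity also gives $\|\mathsf G\|\le\Gamma:=\max_{|z|=\rho_2}|H(z)|^{-1}$. Since $|f|\le2r/\sqrt{1-\rho_1^2}$, the Cauchy–Schwarz inequality yields
$$(\mathbb E|d|^2)^{1/2}\le\frac{4\Gamma r}{\sqrt{1-\rho_1^2}}.$$
By (2), the derivative of $U_\mu-U_0$ equals $\sum_k\rho_2^kg_k\mathbb Ed_k$, and $\sum_k\rho_2^{2k}g_k^2\le\Gamma^2$. Hence (ii) holds with
$$\kappa=\frac{4\Gamma^2}{\sqrt{1-\rho_1^2}}.$$
For the second choice of radii, this is bounded uniformly in $\gamma$.

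**(ii) implies (iii).** Lemma 4.2 gives $D_{U_\mu}(a^*)\le\kappa r<(3\nu)^{1/3}$ whenever $\nu>\kappa^3\mu$.

**(iii) implies (i).** Suppose that (i) fails, and fix any $\mu>0$. We construct environments in which $D_{U_\mu}(a^*)$ is arbitrarily large.

*Step 1: A one-sided cost.* Define
$$\varphi(x)=\mathcal M_\mu\big[y\mapsto\tfrac12(y-x)^2+\tfrac12(y^+)^2\big],\qquad\varphi_0=\mathcal M_\mu\big[y\mapsto\tfrac12y^2\big].$$
Without the term in $y^+$, the unique optimal density has support $[x-r,x+r]$. Hence $\varphi(x)=\varphi_0$ for $x\le-r$, and $\varphi(x)>\varphi_0$ for $x>-r$. The substitution $y=k^{-1/3}u$ gives, for $k\ge1$,
$$\mathcal M_\mu\big[y\mapsto\tfrac k2(y-x)^2+\tfrac k2(y^+)^2\big]=k^{1/3}\varphi(k^{1/3}x). \tag{A.6}$$

*Step 2: A direction of large curvature.* Let $z_1,\dots,z_n$ be the zeros of $H$ in $\{|z|\le\sqrt\gamma\}$, with multiplicity. Put
$$B(z)=\prod_i(1-z/z_i)=\sum_{t=0}^nb_tz^t.$$
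Its coefficients are real. Let $j$ be the least positive index with $b_j\ne0$.

Identify a polynomial $Y$ of degree at most $n$ with a sequence of responses. The doses that produce it have generating function $Y/H$. Their cost up to time $T$ is
$$\mathcal E_T(Y)=\tfrac12\sum_{t=0}^T\gamma^t(g*Y)_t^2.$$
If $\mathcal E_\infty(Y)<\infty$, the Cauchy–Schwarz inequality gives $|Y/H|=O((1-|z|^2/\gamma)^{-1/2})$ for $|z|<\sqrt\gamma$. This excludes poles in the closed disc, so $Y$ is a scalar multiple of $B$. Conversely, $B/H$ is analytic near the closed disc, so $\mathcal E_\infty(B)<\infty$.

For $T>n$, set $y_1=\dots=y_{j-1}=0$ and minimize $\mathcal E_T$ over $y_{j+1},\dots,y_n$. The result is a quadratic form
$$q_T(y_0,y_j)=\tfrac12p_Ty_0^2+\tfrac12\gamma^jk_T(y_j-c_Ty_0)^2,\qquad p_T,k_T\ge1.$$

We claim that $k_T\to\infty$. Otherwise, along a sequence $T\to\infty$, there would be polynomials with $y_0=0$, $y_j=1$ and bounded $\mathcal E_T$. Their coefficients are bounded because $\mathcal E_n$ is positive definite. A limit point has finite $\mathcal E_\infty$, so it is a multiple of $B$. This contradicts $y_0=0$ and $y_j=1$.

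Since $q_T(1,b_j)\le\mathcal E_\infty(B)$, it also follows that $p_T$ is bounded and $c_T\to b_j\ne0$.

*Step 3: The environment.* Use a clock as the context, with no past doses. Set
$$\ell_j(y)=\tfrac12k_T(y^+)^2,\qquad\ell_t(y)=Ky^2\quad\text{for }1\le t<j\text{ and }n<t\le T.$$
All other costs are zero. Extending the horizon beyond $T$ therefore changes $U_\mu$ only by a constant. Giving no doses has zero cost, so $a^*=0$.

We now let $K\to\infty$ with $T$ fixed. If $F_K\in\mathcal U$ converge pointwise to a finite $F$, then
$$\mathcal M_\mu[F_K+K(\cdot-b)^2]-\mathcal M_\mu[K(\cdot-b)^2]\to F(b). \tag{A.7}$$
Indeed, the difference lies between the integrals of $F_K$ against the two optimal densities. The minimizers of both functions tend to $b$, and by (A.1) both supports shrink to $b$. Note that the subtracted term in (A.7) does not depend on $b$.

Apply (A.7) and Lemma A.1(a) backward in time. Up to additive constants, the recursion converges to the one in which the dose is forced to give $Y_t=0$ at the times with cost $Ky^2$. At the other times after $j$, the function being regularized is quadratic with state-independent curvature. At those times $\mathcal M_\mu$ differs from $\mathcal M_0$ by a constant.

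By (A.6), the function $U_\mu(s,\cdot)$ therefore converges, up to constants, to
$$\overline U(a)=\tfrac12p_Ta^2+\gamma^jk_T^{1/3}\varphi(k_T^{1/3}c_Ta).$$

*Step 4: Conclusion.* Take $1\le|a|\le2$ with $ab_j<0$. For large $T$, we have $k_T^{1/3}c_Ta\le-r$, and so
$$\overline U(0)-\overline U(a)\ge\gamma^jk_T^{1/3}(\varphi(0)-\varphi_0)-2p_T.$$
The right side tends to infinity, so $D_{\overline U}(0)\to\infty$. By Lemma A.1(a), choosing $T$ and then $K$ large makes $D_{U_\mu}(a^*)$ arbitrarily large. Thus (iii) fails. ∎

### A.5 Proof of Proposition 6.1

(a) Given $k>1$, let $h_1=k^{-1/2}$, and choose $h_2>0$ with
$$1+\frac{\gamma^2h_2^2}{2+\gamma h_1^2}=k.$$
Put $\ell_1(y)=\frac k2(y^+)^2$ and $\ell_3(y)=\frac12y^2$. Then $a^*=0$, and
$$Y_1=A_1+h_1A_0,\qquad Y_3=A_3+h_1A_2+h_2A_1.$$
The steps at times $3$ and $2$ are quadratic. After they are carried out, the function regularized at time $1$ is $\frac k2A_1^2+\ell_1(Y_1)$ plus a constant. By (A.6),
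$$U_\mu(s,a)=k^{1/3}\big(\tfrac12u^2+\gamma\varphi(u)\big)+\text{const},\qquad u=k^{-1/6}a.$$
The function $\varphi$ is convex by Lemma A.1(b), and $\varphi(0)>\varphi(-r)$. Hence the minimizer $u_0$ is negative and does not depend on $k$. By Lemma 4.1, $\mathcal W_s$ lies within $2r$ of $k^{1/6}u_0$. Let $k\to\infty$.

(b) At time $1$, give the two drugs the costs $\frac12(y^+)^2$ and $\frac{k-1}2y^2$. The optimal pair is $(0,0)$. Let $\varphi_2(x)$ be the regularized minimum, over densities in $(u,v)\in\mathbb R^2$, of
$$\tfrac12(u-x)^2+\tfrac12(u^+)^2+\tfrac12v^2.$$
Put $\sigma=k^{1/8}$ and $\psi(x)=\frac12x^2+\gamma\varphi_2(x)$. Complete the square for the second drug, and rescale the two responses by $\sigma$ and $\sigma k^{-1/2}$. This gives
$$U_\mu(a,a')=\sigma^2\psi(a/\sigma)+\tfrac12\Big(1+\gamma\frac{k-1}k\Big)a'^2.$$

The function $\varphi_2(x)-x^2/2$ is an infimum of affine functions, so $U_\mu-a^2-a'^2$ is concave. Hence $U_\mu-\min U_\mu$ is at most the squared distance to a minimizer. The normalization in (1) then bounds $\tau-\min U_\mu$ by a constant $C_\mu$ independent of $k$. Every admitted pair therefore satisfies
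$$\psi(a/\sigma)-\min\psi\le C_\mu/\sigma^2.$$

Under the optimal density for $\varphi_2(0)$, the mean of the $u$-derivative of the cost vanishes, as in Lemma A.1(c). Thus $\mathbb Eu=-\mathbb Eu^+<0$. Using this density as a competitor gives $\varphi_2(x)\le\varphi_2(0)-x\,\mathbb Eu+x^2/2$. Taking $x<0$ small shows that $\psi(0)>\min\psi$. By continuity, there is $c>0$ such that every admitted pair has $|a|>c\sigma$ for large $k$. Let $k\to\infty$.

(c) Take $\ell_0(y)=\frac12(y-3)^2$ and $\ell_1(y)=K(y-1)^+$, with $\gamma K\ge1$. The optimal second dose is $0$, so
$$U_0(a)=\tfrac12a^2+\tfrac12(a-3)^2+\gamma K(a-1)^+,$$
which is minimized at $a^*=1$.

For $0\le a\le\frac12$, a uniform second dose on $[0,\frac12]$ incurs no response cost. Hence $U_\mu(a)$ is bounded there, uniformly in $K$. At $a=1$, the second step costs at least
$$\min_\pi\Big\{\int_0^\infty Kb\,\pi(b)\,db+\mu\int_0^\infty\pi(b)^2db\Big\}.$$
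By rescaling, this is a positive multiple of $\sqrt{K\mu}$. Therefore $\int_0^\infty(U_\mu(1)-U_\mu(b))^+db\to\infty$ as $K\to\infty$, and it eventually exceeds $2\nu$. ∎
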